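\documentclass[10pt]{article}
\usepackage{amsmath, amssymb, amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{condition}{Condition}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}

\title{A Short Proof for the Traffic Equations of\\ Fluid Networks with Overflows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Fleuren, Jansen, Lefeber and Nazarathy showed that the traffic equation of a fluid network with overflows has a unique, nonnegative solution if no class of nodes is isolated and a spectral condition holds. Under the same assumptions, their algorithm computes this solution from at most $1+n(n+1)/2$ linear equations, where $n$ is the number of nodes. We give a short, self-contained proof of this theorem. A single flow balance inequality takes the place of the class-by-class analysis in the original proof. A brief additional argument shows that the algorithm finds a solution whenever the overflow matrix has spectral radius less than one and, as those authors conjectured, whenever the equation has exactly one solution.\\
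\\
\textbf{\footnotesize Keywords: } Fluid network $\bullet$ traffic equation $\bullet$ overflow $\bullet$ comparison principle
\end{abstract}

\section{Introduction}

The bottlenecks of an open queueing network are found from its traffic equations, which balance the flows between the nodes. Suppose that fluid enters node $i$ from outside at rate $\alpha_i$ and that the node can serve at rate at most $\mu_i$. A fraction $p_{ij}$ of the served fluid moves on to node $j$. If the node has a finite buffer, then the fluid that it cannot serve overflows, and a fraction $q_{ij}$ of this excess moves to node $j$. Without and with overflows, the row vector $\lambda$ of total arrival rates satisfies, respectively,
\begin{align}
\label{eq:gm}
\lambda &= \alpha + (\lambda\wedge\mu)P,\\
\label{eq:overflow}
\lambda &= \alpha + (\lambda\wedge\mu)P + (\lambda-\mu)^+Q.
\end{align}

Goodman and Massey \cite{GM} solved \eqref{eq:gm}, for networks whose nodes can all be filled or externally drained, by growing a set of stable nodes. Essentially the same equation describes clearing payments in financial networks \cite{EN}, and uniqueness for a more general saturated model is characterized in \cite{MCF}. Equation \eqref{eq:overflow} is due to Fleuren, Jansen, Lefeber and Nazarathy \cite{FJLN}. Their main theorem gives a sufficient condition for \eqref{eq:overflow} to have a unique, nonnegative solution, and shows that a nested version of the Goodman--Massey algorithm then finds it in quadratically many steps. We know of no other proof of this theorem than theirs.

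Algorithms of this kind are familiar as policy iteration \cite{Howard,HK,BMZ} and as Newton methods for piecewise linear systems \cite{BC,BS,CZ}. We borrow two standard ideas from that literature. One is to obtain monotonicity of the iterates from a linear comparison principle, which also underlies the analysis of the algorithms in \cite{FJLN}. The other is to prove uniqueness by means of secant slopes, as in \cite[Lemma~11 and Theorem~12]{BS}. These ideas do not by themselves prove the theorem, because its hypothesis allows some linear pieces of \eqref{eq:overflow} to be singular. One has to show that those pieces are never needed.

In \cite{FJLN} this task leads to an appendix of six lemmas. The sign of a solution of \eqref{eq:gm} is determined first for irreducible $P$ and then by induction over levels of communicating classes, and spectral radii are estimated block by block. Three separate arguments then give uniqueness for \eqref{eq:gm}, monotonicity in $\alpha$, and uniqueness for \eqref{eq:overflow}. Our simplification is that no signs need to be known in advance. We sum the flow balance once, over a class that cannot be drained \emph{together with all nodes of nonpositive rate}. In a network without isolated classes, this shows that the linear piece of \eqref{eq:gm} at any real vector $y\ge\alpha+(y\wedge\mu)P$ obeys the comparison principle. The Goodman--Massey iterates, the solutions of \eqref{eq:gm} and the solutions of \eqref{eq:overflow} are all such vectors, so one lemma covers them all.

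This paper contributes the following.
\begin{itemize}
\item[(i)] We prove the main theorem of \cite{FJLN} under its original hypothesis (Theorem~\ref{th:overflow}), together with the companion result for \eqref{eq:gm} (Theorem~\ref{th:gm}). The proof rests on three short lemmas. It uses no fixed point theorem and no induction over classes, and it treats all passes through the outer loop by the same monotonicity argument.
\item[(ii)] As a by-product, we show that the algorithm finds a solution whenever $Q$ has spectral radius less than one, and whenever \eqref{eq:overflow} has exactly one solution (Theorem~\ref{th:extra}). The second statement was conjectured in \cite[Section~5]{FJLN}.
\end{itemize}

Section~\ref{sec:results} states the algorithms and the theorems. Section~\ref{sec:proofs} contains the complete proofs of Theorems~\ref{th:gm} and~\ref{th:overflow}. Section~\ref{sec:examples} gives two examples and Section~\ref{sec:conclusion} concludes. The appendix serves only to prove Theorem~\ref{th:extra}.

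\subsection*{Notation}

Let $N=\{1,\dotsc,n\}$. Vectors are rows. Inequalities, the minimum $x\wedge y$ and the positive part $x^+$ are taken entrywise. We write $\{x<y\}$ for $\{i\in N: x_i<y_i\}$, and similarly for other inequalities. The symbol $\subset$ allows equality. A matrix is substochastic if it is nonnegative with row sums at most $1$. The spectral radius of $M$ is $\sigma(M)$, and $M_A$ is obtained from $M$ by setting the rows outside $A$ to zero. For $C\subset N$ we put $x(C)=\sum_{i\in C}x_i$ and $M(i,C)=\sum_{j\in C}m_{ij}$, so that $(xM)(C)=\sum_{i\in N}x_iM(i,C)$. An equation has a \emph{unique, nonnegative solution} if it has exactly one solution in $\mathbb{R}^n$ and that solution is nonnegative.

\section{Algorithms and main results}
\label{sec:results}

Throughout, $\alpha\ge0$ and $\mu>0$ are vectors in $\mathbb{R}^n$, and $P$ and $Q$ are substochastic $n\times n$ matrices. For disjoint sets $S,B\subset N$ define
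\[
L_{S,B}(x)=\alpha+\mu P+(x-\mu)(P_S+Q_B).
\]
These are the arrival rates that result when the nodes in $S$ serve all of their input $x$, the other nodes serve at capacity, and only the nodes in $B$ overflow. The matrix $P_S+Q_B$ is substochastic. An \emph{iteration} of either algorithm below solves one linear equation $\lambda=L_{S,B}(\lambda)$.

\subsection*{Networks without overflows}

The first algorithm starts with every node at capacity, and then releases the nodes that turn out to be stable.

\begin{algo}[Goodman--Massey algorithm \cite{GM}]
\label{alg:gm}
Set $S^{(0)}=\emptyset$. For $\ell=1,2,\dotsc$, solve $\lambda=L_{S^{(\ell-1)},\emptyset}(\lambda)$ and set $S^{(\ell)}=\{\lambda<\mu\}$. As soon as $S^{(\ell)}=S^{(\ell-1)}$, return $\lambda$.
\end{algo}

A node can be \emph{filled} if it is reached from a node $i$ with $\alpha_i>0$ by a path, possibly of length zero, along positive entries of $P$. A communicating class $C$ of $P$ can be filled if its nodes can, and it can be \emph{drained} if $P(i,C)<1$ for some $i\in C$. A class with neither property is \emph{isolated}.

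\begin{condition}
\label{cond:ni}
No communicating class of $P$ is isolated.
\end{condition}

\begin{theorem}[{\cite[Theorem~1]{FJLN}}]
\label{th:gm}
Equation \eqref{eq:gm} has a unique, nonnegative solution $\lambda^*$ if and only if Condition~\ref{cond:ni} holds. In that case Algorithm~\ref{alg:gm} returns $\lambda^*$ after at most $n$ iterations beyond the first, which only evaluates $\alpha+\mu P$. The linear equation of every iteration has a unique solution.
\end{theorem}

\subsection*{Networks with overflows}

The second algorithm repeats this procedure, each time switching on the overflows of the nodes that have reached capacity. We call a pass through its outer loop a \emph{round}. The first round is Algorithm~\ref{alg:gm}.

\begin{algo}[Overflow algorithm \cite{FJLN}]
\label{alg:overflow}
Set $U^{(0)}=\emptyset$. In round $\kappa=1,2,\dotsc$, put $B=U^{(\kappa-1)}$ and $S^{(0)}=\emptyset$, and do the following.
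\begin{enumerate}
\item For $\ell=1,2,\dotsc$, let $\lambda^{(\kappa,\ell)}$ solve $\lambda=L_{S^{(\ell-1)},B}(\lambda)$ and set $S^{(\ell)}=\{\lambda^{(\kappa,\ell)}<\mu\}\setminus B$. As soon as $S^{(\ell)}=S^{(\ell-1)}$, set $\lambda^{(\kappa)}=\lambda^{(\kappa,\ell)}$ and go to step 2.
\item Set $U^{(\kappa)}=\{\lambda^{(\kappa)}\ge\mu\}$. If $U^{(\kappa)}=U^{(\kappa-1)}$, return $\lambda^{(\kappa)}$.
\end{enumerate}
\end{algo}

\begin{condition}
\label{cond:overflow}
Condition~\ref{cond:ni} holds, and $\sigma(P_A+Q_{N\setminus A})<1$ for all $A\subset N\setminus U^*$, where $U^*=\{\lambda^*\ge\mu\}$.
\end{condition}

\begin{theorem}[{\cite[Theorem~2]{FJLN}}]
\label{th:overflow}
Under Condition~\ref{cond:overflow}, equation \eqref{eq:overflow} has a unique, nonnegative solution. Algorithm~\ref{alg:overflow} returns it after at most $1+n(n+1)/2$ iterations, which is at most $n^2$ for $n\ge2$. The linear equation of every iteration has a unique solution.
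\end{theorem}

The statements in \cite{FJLN} give the bounds as $n$ and $n^2$. Both hold for every $n\ge1$ if the initial evaluation of $\alpha+\mu P$ is not counted. If it is counted, then the first bound must be $n+1$ and the second requires $n\ge2$; see Example~1. The proof in \cite{FJLN} likewise arrives at $1+n(n+1)/2$, and at $n^2$ for $n\ge2$.

The last theorem needs neither of the two conditions. It is not used in the proofs of the first two.

\begin{theorem}
\label{th:extra}
Suppose that $\sigma(Q)<1$, or that \eqref{eq:overflow} has exactly one solution, or that it has exactly one nonnegative solution. Then Algorithm~\ref{alg:overflow} returns a nonnegative solution of \eqref{eq:overflow} after at most $1+n(n+1)/2$ iterations. The linear equation of every iteration has a unique solution.
\end{theorem}

\section{Proofs}
\label{sec:proofs}

Write $g(x)=\alpha+(x\wedge\mu)P$. Since $P\ge0$, every entry of $(x-\mu)P_T$ is smallest when $T$ consists of the available nodes with $x_i<\mu_i$. Thus
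\begin{equation}
\label{eq:min}
L_{\{x<\mu\}\setminus B,\,B}(x)\le L_{T,B}(x)\qquad\text{for all }T\subset N\setminus B.
\end{equation}
For $B=\emptyset$ the left-hand side equals $g(x)$.

Let $M$ be substochastic. A nonempty set $C$ is \emph{closed} for $M$ if $M(i,C)=1$ for all $i\in C$, and $M$ is \emph{transient} if it has no closed set. If $M$ is transient and $0\le M'\le M$, then $M'$ is transient. Also, $\sigma(M)<1$ implies that $M$ is transient, because a closed set $C$ gives $M^k(i,C)=1$ for all $i\in C$ and all $k$. Our first lemma is the standard comparison principle.

\begin{lemma}
\label{lem:comparison}
Let $L(x)=c+xM$ with $M$ transient. If $x\le L(x)$ and $y\ge L(y)$, then $x\le y$. Moreover, $L$ has exactly one fixed point.
\end{lemma}

\begin{proof}
The vector $d=x-y$ satisfies $d\le dM$. Summing over $C=\{d>0\}$ gives
\[
\sum_{i\in C}d_i\le\sum_{i\in N}d_iM(i,C)\le\sum_{i\in C}d_iM(i,C).
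\]
Hence $M(i,C)=1$ for all $i\in C$, so $C$ is empty. Applied to $d$ and $-d$, this argument shows that $d=dM$ forces $d=0$. Thus $I-M$ is invertible.
\end{proof}

The next lemma is the only place where we use the absence of isolated classes. The vector $y$ may have negative entries.

\begin{lemma}
\label{lem:balance}
Suppose that Condition~\ref{cond:ni} holds and that $y\ge g(y)$. Then $P_{\{y<\mu\}}$ is transient, and $x\le y$ for every solution $x$ of \eqref{eq:gm}.
\end{lemma}

\begin{proof}
Put $A=\{y<\mu\}$. Suppose that $P_A$ has a closed set, and take a minimal one, $C$. Then $C\subset A$ and $C$ is closed for $P$. The nodes reachable from any node of $C$ form a closed subset of $C$, so by minimality $C$ is a communicating class. It cannot be drained.

Let $W=C\cup\{y\le0\}$. For $i\in W$ we have $y_i\wedge\mu_i=y_i$. We also have $y_iP(i,W)\ge y_i$, because $P(i,W)=1$ or $y_i\le0$. Summing $y\ge g(y)$ over $W$ therefore gives
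\[
y(W)\ge\alpha(W)+y(W)+\sum_{i\notin W}(y_i\wedge\mu_i)P(i,W).
\]
Since $y_i\wedge\mu_i>0$ outside $W$, it follows that $\alpha(W)=0$ and that $P(i,W)=0$ for all $i\notin W$. So no node of $W$ can be filled and $C$ is isolated, a contradiction. Thus $P_A$ is transient.

If $x=g(x)$, then $x\le L_{A,\emptyset}(x)$ by \eqref{eq:min}, while $y\ge g(y)=L_{A,\emptyset}(y)$. Lemma~\ref{lem:comparison} gives $x\le y$.
\end{proof}

The third lemma reduces the analysis of both algorithms to the transience of the matrices $P_S+Q_B$ that they meet. We set $\lambda^{(0)}=0$, so that $U^{(\kappa)}=\{\lambda^{(\kappa)}\ge\mu\}$ also for $\kappa=0$.

\begin{lemma}
\label{lem:run}
Consider a run of Algorithm~\ref{alg:overflow}.
\begin{itemize}
\item[(a)] If all matrices up to and including iteration $\ell$ of round $\kappa$ are transient, then these iterations have unique solutions, $S^{(\ell-1)}\subset S^{(\ell)}$, and $\lambda^{(\kappa,\ell)}\ge\lambda^{(\kappa-1)}$.
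\item[(b)] If the run meets only transient matrices, then it returns a nonnegative solution of \eqref{eq:overflow} after at most $1+n(n+1)/2$ iterations.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The solutions exist and are unique by Lemma~\ref{lem:comparison}. Put $x=\lambda^{(\kappa-1)}$ and $B=U^{(\kappa-1)}$. The inclusion is trivial for $\ell=1$. For $\ell\ge2$, the previous iterate $y$ satisfies
\[
y=L_{S^{(\ell-2)},B}(y)\ge L_{S^{(\ell-1)},B}(y)
\]
by \eqref{eq:min}. Lemma~\ref{lem:comparison} gives $\lambda^{(\kappa,\ell)}\le y$, and the inclusion follows.

The lower bound follows from Lemma~\ref{lem:comparison} once we know that
\begin{equation}
\label{eq:sub}
x\le L_{T,B}(x)\qquad\text{for all }T\subset N\setminus B.
\end{equation}
We prove this by induction over the rounds. In the first round it reads $0\le\alpha+\mu P_{N\setminus T}$. Suppose that it holds in a round that ends with the vector $z$. Then $z\ge x$, so $U=\{z\ge\mu\}$ contains $B$. The last set $S$ of that round is therefore $N\setminus U$, and
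\begin{equation}
\label{eq:end}
z=L_{N\setminus U,B}(z).
\end{equation}
For $T\subset N\setminus U$ this yields
\[
L_{T,U}(z)-z=(\mu-z)P_{(N\setminus U)\setminus T}+(z-\mu)Q_{U\setminus B}\ge0,
\]
which is \eqref{eq:sub} for the next round.

(b) By (a), the sets $S^{(\ell)}$ increase within each round, and $0\le\lambda^{(1)}\le\lambda^{(2)}\le\dotsb$, so the sets $U^{(\kappa)}$ increase too. Each loop stops when its set repeats. Hence the algorithm stops after $K\le n+1$ rounds. In the last round $U=B$, and then \eqref{eq:end} says that $z$ solves \eqref{eq:overflow}.

In round $\kappa$ the sets $S^{(\ell)}$ grow strictly from $\emptyset$ to $N\setminus U^{(\kappa)}$ and then repeat once. This takes at most $n+1-|U^{(\kappa)}|$ iterations. Since $|U^{(\kappa)}|\ge\kappa$ for $\kappa<K$ and $|U^{(K)}|\ge K-1$, the total is at most
\[
1+\sum_{\kappa=1}^{K}(n+1-\kappa)\le1+\frac{n(n+1)}{2}.\qedhere
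\]
\end{proof}

We now prove the two theorems, starting with networks without overflows.

\begin{proof}[Proof of Theorem~\ref{th:gm}]
Assume Condition~\ref{cond:ni}. The first matrix in Algorithm~\ref{alg:gm} is $0$. Each later one is $P_{\{y<\mu\}}$, where the previous iterate $y$ satisfies $y=L_{S,\emptyset}(y)\ge g(y)$ by \eqref{eq:min}. So all matrices are transient by Lemma~\ref{lem:balance}. By Lemma~\ref{lem:run}(a), the iterates are uniquely defined and nonnegative, and the sets $S^{(\ell)}$ increase. The algorithm thus stops within $n+1$ iterations at a vector $\lambda^*=L_{\{\lambda^*<\mu\},\emptyset}(\lambda^*)=g(\lambda^*)$. Any two solutions of \eqref{eq:gm} dominate each other by Lemma~\ref{lem:balance}, so they are equal.

For the converse, which Theorem~\ref{th:overflow} does not need, let $C$ be an isolated class and let $y\ge0$ solve \eqref{eq:gm}. No fluid enters the set $Z\supset C$ of nodes that cannot be filled. Summing \eqref{eq:gm} over $Z$ thus gives $y(Z)\le(y\wedge\mu)(Z)$, so $y\le\mu$ on $C$. The closed set $C$ carries a stationary distribution $\pi=\pi P$. Then $(y-\pi)\wedge\mu=(y\wedge\mu)-\pi$, so $y-\pi$ is a second solution.
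\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:overflow}]
(\emph{The algorithm finds a solution.}) As just shown, the first round meets only transient matrices and ends with $U^{(1)}=U^*$. In a round with $B\supset U^*$, every set $S$ lies in $N\setminus U^*$, so
\[
P_S+Q_B\le P_S+Q_{N\setminus S}
\]
is transient by Condition~\ref{cond:overflow}. By Lemma~\ref{lem:run}(a), the next round again has $B\supset U^*$. Hence all matrices of the run are transient, and Lemma~\ref{lem:run}(b) applies.

(\emph{The solution is unique.}) Let $x,y\in\mathbb{R}^n$ solve \eqref{eq:overflow}. Then $x\ge g(x)$ and $y\ge g(y)$, so $x,y\ge\lambda^*$ by Lemma~\ref{lem:balance}. Choose $\theta_i\in[0,1]$ such that
\[
x_i\wedge\mu_i-y_i\wedge\mu_i=\theta_i(x_i-y_i).
\]
For $i\in U^*$ the left-hand side vanishes, and we take $\theta_i=0$. Since $(x-\mu)^+=x-(x\wedge\mu)$, subtracting the two equations gives
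\[
x-y=(x-y)M,\qquad\text{where }m_{ij}=\theta_ip_{ij}+(1-\theta_i)q_{ij}.
\]
Put $A=\{\theta>0\}\subset N\setminus U^*$. A closed set $C$ of the substochastic matrix $M$ would have $P(i,C)=1$ for $i\in C\cap A$ and $Q(i,C)=1$ for $i\in C\setminus A$. It would thus be closed for $P_A+Q_{N\setminus A}$, contrary to Condition~\ref{cond:overflow}. So $M$ is transient, and $x=y$ by Lemma~\ref{lem:comparison}.
\end{proof}

\section{Example networks}
\label{sec:examples}

\subsection*{Example 1: A single node}

Let $n=1$, $\mu=1$ and $Q=0$. With $\alpha=1$ and $P=1$ we have $\lambda^*=2$ and $U^*=N$. Condition~\ref{cond:overflow} holds, although $I-P$ is singular. Results that assume every linear piece to be invertible therefore do not cover Theorem~\ref{th:overflow}.

With $\alpha=0$ and $P=0$, Condition~\ref{cond:overflow} holds as well. Both algorithms evaluate $\alpha+\mu P=0$, find $S^{(1)}=N$, and need a second iteration to see that this set repeats. This explains the way we have stated the iteration counts.

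\subsection*{Example 2: A solution without Condition~\ref{cond:overflow}}

Example~4 of \cite{FJLN} has $\alpha=(a,0,0)$, $\mu=(4/3,\,2/3,\,1)$ and
\[
P=\frac12\begin{bmatrix}0&1&0\\1&0&0\\1&1&0\end{bmatrix},
\qquad
Q=\frac12\begin{bmatrix}0&1&1\\1&0&1\\0&0&0\end{bmatrix}.
\]
Condition~\ref{cond:overflow} fails, because $\lambda^*_3=0$ and $P_{\{3\}}+Q_{\{1,2\}}$ is stochastic. It is stated there that \eqref{eq:overflow} has no solution for $a>1$. However, $\sigma(Q)=1/2$, so Theorem~\ref{th:extra} provides one. Indeed, for $a>1$ the vector
\[
\lambda=\bigl(1+\tfrac{4a}{3},\ 1+\tfrac{2a}{3},\ a\bigr)\ge\mu
\]
is the sum of $\alpha$, $\mu P=(\tfrac56,\tfrac76,0)$ and $(\lambda-\mu)Q=(\tfrac{2a+1}{6},\tfrac{4a-1}{6},a)$. This correction does not affect the theorems of \cite{FJLN}.

\section{Concluding remarks}
\label{sec:conclusion}

Our proof reduces Theorem~\ref{th:overflow} to checking that certain substochastic matrices have no closed set. Lemma~\ref{lem:balance} does this for the first round and places every solution above $\lambda^*$. The spectral part of Condition~\ref{cond:overflow} then covers all remaining matrices directly.

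Theorem~\ref{th:extra} separates the roles of the assumptions. Existence and the iteration bound need only $\sigma(Q)<1$, which is the case $A=\emptyset$ of Condition~\ref{cond:overflow}. The rest of that condition serves to ensure uniqueness. We have not addressed the question, raised in \cite{FJLN}, of a natural necessary and sufficient condition for uniqueness in \eqref{eq:overflow}.

\appendix
\section{The algorithm without Condition~\ref{cond:overflow}}

To prove Theorem~\ref{th:extra}, we first show that only the first matrix of each round has to be checked. A related summation keeps a single Newton loop away from an irreducible singular matrix in \cite[Theorem~6]{BS}.

\begin{lemma}
\label{lem:round}
Suppose that all matrices before round $\kappa$ are transient, and that $Q_B$ is transient for $B=U^{(\kappa-1)}$. Then all matrices of round $\kappa$ are transient.
\end{lemma}

\begin{proof}
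The first matrix of the round is $Q_B$. Suppose that the matrices up to $M=P_S+Q_B$ are transient. Let $\lambda$ be the resulting iterate, let $S'$ be the next set, and put $M'=P_{S'}+Q_B$ and $x=\lambda^{(\kappa-1)}$. Lemma~\ref{lem:run}(a) gives $S\subset S'$ and $d=\lambda-x\ge0$. With $r=(\mu-\lambda)P_{S'\setminus S}\ge0$ we have $L_{S',B}(\lambda)=\lambda-r$, so \eqref{eq:sub} yields
\[
dM'=L_{S',B}(\lambda)-L_{S',B}(x)\le d-r.
\]
If $C$ is closed for $M'$, then $d(C)\le(dM')(C)\le d(C)-r(C)$, so $r(C)=0$. A node $i\in C\cap(S'\setminus S)$ would contribute $\mu_i-\lambda_i>0$ to $r(C)$, so there is no such node. Hence $M$ and $M'$ have the same rows on $C$, and $C$ is closed for $M$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:extra}]
By Lemmas~\ref{lem:run} and~\ref{lem:round}, it suffices to show that $Q_B$ is transient at the start of each round. If $\sigma(Q)<1$, this follows from $Q_B\le Q$.

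Otherwise, let $y$ be the only solution, or the only nonnegative solution, of \eqref{eq:overflow}. Put $A=\{y<\mu\}$ and $M=P_A+Q_{N\setminus A}$, so that $y=L_{A,N\setminus A}(y)$. A closed set of $M$ would carry a stationary distribution $\pi=\pi M$. For small $t>0$ we would have $\{y+t\pi<\mu\}=A$, making $y+t\pi\ge y$ a second solution. Hence $M$ is transient.

We show by induction that every round starts with $B\subset N\setminus A$, which makes $Q_B\le M$ transient. This is clear for the first round. Suppose that it holds up to round $\kappa$. By Lemmas~\ref{lem:round} and~\ref{lem:run}(a), that round ends, with a vector $z=L_{\{z<\mu\}\setminus B,B}(z)$. By \eqref{eq:min}, and because $y\ge\mu$ outside $A$,
\[
z\le L_{A,B}(z)\qquad\text{and}\qquad y=L_{A,N\setminus A}(y)\ge L_{A,B}(y).
\]
The matrix $P_A+Q_B\le M$ is transient, so $z\le y$ by Lemma~\ref{lem:comparison}. Therefore $U^{(\kappa)}\subset N\setminus A$.
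\end{proof}

\end{document}
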